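# Smoothed Complexity of the Diagonal Bundle Method for Clustering Problems in Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC diagonal bundle method of Karmitsa, Bagirov and Taheri is known to have Clarke stationary accumulation points. We strengthen this result for the minimum sum-of-squares clustering problem, using a natural initial matrix and a standard rule for empty clusters. Let $m$ points in $[0,1]^n$, $n\ge2$, be perturbed by Gaussian noise of standard deviation $\sigma\le1$. Almost surely, from every starting point, the whole sequence converges linearly to a strict local minimizer. For starting values at most twice the variance of the data, the expected maximum number of partitions visited is at most $m^{\alpha_n+1}$ times a polynomial in the number of clusters, $n$, $\ln m$ and $1/\sigma$. Here $\alpha_n\le8$ and $\alpha_n=4+O(1/n)$. With the exact diagonal Hessian the method is the $k$-means algorithm, and the expected number of iterations has degree at most $\alpha_n$ in $m$. The published degree is 34. The remaining exponents are large and are not optimized.

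*Keywords:* Cluster analysis, Nonsmooth optimization, DC function, Bundle methods, Smoothed analysis

## 1. Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centers in $\mathbb R^n$ that minimize the mean squared distance from $m$ data points to their nearest centers. Its objective is a difference of convex (DC) functions, and in large data sets it is minimized by local methods. These include the $k$-means algorithm [2], DC algorithms [3], subgradient methods with line search [4], and the DC diagonal bundle method (DCD-Bundle) [1].

According to [1, Theorem 6.8], every accumulation point of DCD-Bundle is Clarke stationary. An escape procedure is then used to reach an approximately inf-stationary point [1, Lemma 6.9]. Convergence of the iterates and its rate were later studied for DC algorithms in [3]. Methods with inf-stationary accumulation points are given in [5, 6, 7], and a finite method for local minimizers in [8]. These results give no polynomial bound on the number of partitions visited.

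For the $k$-means algorithm this number can be exponential [9]. The best published bound for general $k$ and $n$ that we know is due to Arthur, Manthey and Röglin [10]. After a Gaussian perturbation of the data, the expected number of iterations is
$$O\big(m^{34}k^{34}n^8\sigma^{-6}\ln^4m\big).$$
Their analysis concerns steps that move every center to its centroid, which DCD-Bundle does not do.

The aim of this paper is a quantitative convergence theorem in the same model. Let
$$L=\frac{kn\ln m}{\sigma},\qquad 
\alpha_n=\begin{cases}8,&n<6000,\\[2pt] 2+\dfrac{2n}{n-2820}+\dfrac1n,&n\ge6000.\end{cases}$$
Thus $\alpha_n\le8$ and $\alpha_n=4+O(1/n)$, so $m^{\alpha_n}=O(m^4)$ when $n\ge\ln m$. For perturbed data, $n\ge2$, and the method as specified in Section 5, we prove the following.

- DCD-Bundle almost surely converges linearly to a strict local minimizer from every starting point. The escape procedure is not needed.
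- From starting values at most twice the variance, it visits at most $m^{\alpha_n+1}L^{O(1)}$ partitions in expectation. A corresponding bound in probability holds for all sufficient descent methods that keep the clusters nonempty.
- The $k$-means algorithm stops after at most $m^{\alpha_n}L^{O(1)}$ iterations in expectation.

The exponent of $L$ is a large absolute constant, so the improvement on [10] concerns the dependence on $m$. Unlike [1], we treat neither general DC functions nor the auxiliary clustering problem.

The proof draws on two sources. Transition graphs, balanced clusters, approximate centers and the potential argument are taken from [10]. Counting near-solutions of quadratic equations through the ranks of their linear combinations is classical in analytic number theory [11]. The new ingredient is an estimate for the singular values of the quadratic forms attached to a transition graph. In high dimension it yields nearly one independent condition for every reassigned point.

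Sections 2–4 give the notation, the problem and its optimality conditions. Section 5 describes the method. The probability estimates are proved in Section 6 and the convergence results in Section 7. Section 8 concludes.

## 2. Notations and Background

The Euclidean norm is $\|\cdot\|$, and $\ln^+z=\max\{0,\ln z\}$. We write $X\lesssim Y$ if $X\le L^{O(1)}Y$. All constants, including those in $O(\cdot)$, are absolute.

Let $f=f_1-f_2$ with $f_1$ smooth and both components convex. Then the Clarke subdifferential is $\partial f=\nabla f_1-\partial f_2$. A point $x$ is *Clarke stationary* if $0\in\partial f(x)$, and *inf-stationary* if $\partial f(x)=\{0\}$. Local minimizers are inf-stationary.

A Gaussian vector in $\mathbb R^n$ with covariance $\sigma^2I$ lies within distance $w$ of a given point, hyperplane or sphere with probability at most $(w/\sigma)^n$, $w/\sigma$ or $2n^{3/2}w/\sigma$, respectively. For the sphere, split the shell according to the coordinate farthest from that of the center. Each part meets every line in that coordinate direction in length at most $4w\sqrt n$.

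If $g$ is Gaussian with covariance $\sigma^2I$ and any mean, and $M$ is symmetric, diagonalization gives
$$\big|\mathbb E\exp\big(\mathrm i(g^TMg+h^Tg)\big)\big|\le\det(I+4\sigma^4M^2)^{-1/4}\quad\text{for all }h. \tag{1}$$
For any random vector $Z$ we have Esseen's inequality [12]
$$\Pr(|Z_i|\le\epsilon_i\text{ for all }i)\le\prod_i(2\epsilon_i)\int_{|\mu_i|\le1/\epsilon_i}\big|\mathbb Ee^{\mathrm i\mu^TZ}\big|\,d\mu. \tag{2}$$
It follows from $\mathbf 1_{[-1,1]}(z)\le2\int_{-1}^1(1-|u|)e^{\mathrm iuz}du$.

Finally, $r$ polynomials of degree at most two in $l$ variables realize at most $(44r)^l$ sign vectors in $\{-,0,+\}^r$ [13].

## 3. DC Formulation of the Clustering Problem

Let $A=(a^1,\dots,a^m)$ be points in $\mathbb R^n$, and let $2\le k\le m$. The MSSC problem is
$$\text{minimize}\quad f(x)=\frac1m\sum_{i=1}^m\min_{j}\|x^j-a^i\|^2,\qquad x=(x^1,\dots,x^k)\in\mathbb R^{nk}.$$
Its DC components are $f_1(x)=\frac1m\sum_{i,j}\|x^j-a^i\|^2$ and $f_2=f_1-f$.

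An *assignment* is a map $P:\{1,\dots,m\}\to\{1,\dots,k\}$, with clusters $P_j=P^{-1}(j)$. Put $q_P(x)=\sum_i\|x^{P(i)}-a^i\|^2$, so that $mf=\min_Pq_P$. Let $c(S)$ be the centroid of the points indexed by $S$. Then
$$q_P(x)-\min q_P=\sum_{j:\,P_j\ne\emptyset}|P_j|\,\|x^j-c(P_j)\|^2. \tag{3}$$

The assignment $P$ is *active* at $x$ if $q_P(x)=mf(x)$. The *assignment at $x$* is the active one that resolves ties in favor of the smallest index. We call $x$ *regular* if this assignment has no empty cluster. The centers of a regular point are distinct.

We write $f_0=\min_y\frac1m\sum_i\|y-a^i\|^2$ for the variance of the data. Note that $\min q_P\le mf_0$ for every $P$.

**Assumption 1.** We have $n\ge2$ and $0<\sigma\le1$. The points $a^i$ are independent Gaussian vectors with covariance $\sigma^2I$ and arbitrary means in $[0,1]^n$.

## 4. Optimality Conditions

The role of ties in the next statement is known [8, 14].

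**Theorem 4.1.** *Under Assumption 1, almost surely the data points are distinct and the following holds. If $P$ has no empty cluster, is active at $x$, and $\nabla q_P(x)=0$, then $P$ is the only active assignment near $x$, and $x$ is a strict local minimizer of $f$.*

*Proof.* Let $S,S'$ be disjoint and nonempty, and let $i\in S$. Then $\|a^i-c(S)\|^2-\|a^i-c(S')\|^2$ is a nonzero polynomial in the data. Almost surely none of these polynomials vanishes. Since $x^j=c(P_j)$, there are no ties at $x$. Hence $f$ agrees near $x$ with the strictly convex quadratic $q_P/m$. □

We need a quantitative counterpart. A *$\Delta$-switch* consists of a regular point $y$, its assignment $Q$, and an assignment $P\ne Q$ such that
$$q_P(y)\le q_Q(y)+\Delta,\qquad \min q_P\ge q_Q(y)-\Delta,\qquad \min q_Q\ge q_Q(y)-\Delta .$$
Thus two pieces are nearly active and nearly stationary at the same point. Define
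$$\Delta(A)=\min\Big\{\inf\{\Delta\mid\text{a }\Delta\text{-switch exists}\},\ \tfrac14\min_{i\ne l}\|a^i-a^l\|^2\Big\}.$$

## 5. Diagonal Bundle Method for the Clustering Problem

*Matrix Updating.* At a regular point $x$ with assignment $P$ we use the subgradient $\xi=\nabla q_P(x)/m\in\partial f(x)$. Its blocks are $\xi^j=\frac{2|P_j|}m(x^j-c(P_j))$.

Since $\nabla^2f_1=2I$, the update of [1] gives the value $1/2$ to every diagonal entry of the convex approximation $D_1$ that the stored corrections determine. We start from $D_1=I/2$, keep undetermined entries unchanged, and choose safeguards that allow $1/2$. Then $D_1=I/2$ throughout.

Moreover, $f(x-\xi/2)\le f(x)-\|\xi\|^2/4$, so every step passes the serious step test of [1]. Thus DCD-Bundle moves $x^j$ the fraction $|P_j|/m$ of the way to $c(P_j)$. The Hessian of $q_P/m$ is also diagonal, and using it gives the $k$-means step [15]. We treat both choices together.

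**Algorithm 5.1.**

*Input:* Distinct data points, a starting point $y$, a parameter $\theta\in(0,1]$ and a tolerance $\varepsilon\ge0$. Set $s=1$.

*Step 1 (Empty Clusters).* While $y$ is not regular, move a center with an empty cluster to a data point farthest from its nearest center. Call the result $x_s$, its assignment $P^s$ and its subgradient $\xi_s$.

*Step 2 (Stopping Criterion).* If $\|\xi_s\|\le\varepsilon$, stop.

*Step 3 (Serious Step).* Choose $\theta_j\in[\theta,1]$ and set $y^j=x_s^j+\theta_j(c(P^s_j)-x_s^j)$ for all $j$. Increase $s$ by one and go to Step 1.

DCD-Bundle corresponds to $\theta_j=|P_j^s|/m$, so $\theta=1/m$ is always valid for it. The $k$-means algorithm corresponds to $\theta=1$.

If a cluster is empty, two data points share a cluster. Hence each move in Step 1 lowers $mf$ by at least $\frac14\min_{i\ne l}\|a^i-a^l\|^2$. A moved center keeps its data point during the loop, so the loop makes at most $k$ moves.

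## 6. Separation of Nearly Stationary Pieces

We now bound $\Delta(A)$ from below. Throughout this section Assumption 1 holds and $p\in[m^{-9kn},1]$ is fixed. In particular, $\ln(1/p)\lesssim1$.

**Lemma 6.1.** *There are $R$ with $2\le R\lesssim1$ and $\delta=(p/m)^{1/n}m^{-1}L^{-C_0}$ such that, with probability at least $1-p/2$:*

1. *$\|a^i\|\le R-1$ for all $i$.*
2. *For every hyperplane and every $w\ge0$, the number of data points within distance $w$ of it is $\lesssim1+mw$.*
3. *If disjoint nonempty sets $S,S'$ lie on opposite closed sides of a hyperplane, then $\|c(S)-c(S')\|\ge2\delta$.*

*Proof.* Part 1 fails with probability at most $p/8$ by the Gaussian tail bound.

For $0<w\le1$, discretizing normals and offsets gives a family $\mathcal H_w$ of $(L^{O(1)}/w)^n$ hyperplanes with the following property. The distance function of any hyperplane meeting the ball $\|a\|\le R$ differs on this ball by at most $w$ from that of a member.

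The number $X$ of data points within $w$ of a fixed hyperplane has mean at most $mw/\sigma$. Chernoff's bound gives $\Pr(X\ge z)\le2^{-z}$ for $z\ge6mw/\sigma$. A union bound over $\mathcal H_{1/m}$ and $w=1/m,2/m,\dots,2$ proves part 2, except with probability $p/8$. The case $w>1$ is trivial.

Suppose that parts 1 and 2 hold and that $S,S'$ violate part 3. The mean distance of $S$ from the hyperplane is below $2\delta$, so half of its points are within $4\delta\le4/m$. Hence $|S|\lesssim1$, and all its points are within $L^{O(1)}\delta$. The same holds for $S'$.

Fix such index sets and put $r=|S|+|S'|$. If $r\le n$, the centroids are this close with probability at most $(L^{O(1)}\delta)^n$. If $r>n$, fix also a member of $\mathcal H_\delta$. Normal and tangential components are independent, so the two conditions hold with probability at most $(L^{O(1)}\delta)^{r+n-1}$. Summing over $\mathcal H_\delta$ leaves $(L^{O(1)}\delta)^{r-1}$.

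There are at most $(2m)^r$ pairs of total size $r$. For large $C_0$ the sum is at most $m(L^{O(1)}m\delta)^n\le p/4$. □

*Transition Graphs.* Let $G$ be a connected loopless directed multigraph with $v$ vertices from $\{1,\dots,k\}$. Its $t\ge1$ edges are labelled by distinct data indices. For an edge $e$ from $i$ to $j$, put $\chi_{je}=1$, $\chi_{ie}=-1$, and $\chi_{le}=0$ for other $l$. For this edge and centers $y$, put
$$y_e=y^j-y^i,\qquad g_e(y)=\|a^e-y^j\|^2-\|a^e-y^i\|^2=y_e^T(y^i+y^j-2a^e).$$
For a vertex $j$ let $b_j=\sum_e\chi_{je}$ and $z^j=\sum_e\chi_{je}a^e$. The vertex is *balanced* if $b_j=0$. Otherwise its *approximate center* is $\hat y^j=z^j/b_j$. Degrees, neighbors and parallel edges refer to the undirected multigraph.

Let $\ell=3$ if $n<6000$, and $\ell=1$ otherwise. We call $G$ *admissible* if $t\le L^{C_1}$ and:

- (G1) every unbalanced vertex has at least two neighbors;
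- (G2) the number of unbalanced vertices is zero or at least three;
- (G3) every balanced vertex has degree greater than $\ell n$.

Then $v\le t$. Also $t\ge4$, because every orientation of a triangle has a balanced vertex.

Fix $0<\eta\le\delta L^{-C_2}$. Here $C_1$ and then $C_2$ are sufficiently large constants. Let $E(G)$ be the event that there are centers $y^j$ satisfying, for all edges $e$ and vertices $i\ne j$,
$$\|a^e\|,\|y^j\|\le R,\qquad\|y^i-y^j\|\ge\delta,\qquad|g_e(y)|\le\eta^2,\qquad\|z^j-b_jy^j\|\le\eta. \tag{4}$$
Let $E^*(G)$ be the event that they can be chosen to satisfy also
$$\|z^j-b_jy^j\|\le\eta\|y_e\|^{1/2}\quad\text{for every edge }e\text{ at }j. \tag{5}$$

**Lemma 6.2.** *Assume the conclusions of Lemma 6.1. Assume also that no two disjoint nonempty sets, with at most $\ell n$ data points in total, have sums within $\eta$ of each other. If a $\Delta$-switch exists with $\Delta\le\eta^2/(9m)$, then $E(G)$ holds for an admissible $G$. If in addition $\Delta\le\eta^2\delta L^{-C_2}$, then $E^*(G)$ holds.*

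*Proof.* By (3), $\|y^j-c(Q_j)\|\le\sqrt\Delta\le\delta/2$. Lemma 6.1 then gives the first two conditions in (4).

Draw an edge $e$ from $P(e)$ to $Q(e)$ whenever these differ, and let $G$ be a component containing an edge. All $g_e(y)$ are nonpositive and their sum is at least $-\Delta$. Hence $|g_e(y)|\le\Delta$, and $a^e$ is within $\Delta/(2\delta)\le\eta\le1/m$ of its bisector. There are at most $k^2$ bisectors, so $t\lesssim1$.

We have $z^j-b_jy^j=\sum_{i\in Q_j}(a^i-y^j)-\sum_{i\in P_j}(a^i-y^j)$. Applying (3) to $P$ and $Q$ gives
$$\|z^j-b_jy^j\|\le3\big(\Delta\max\{|P_j|,|Q_j|\}\big)^{1/2}\le\eta .$$
For an edge $e$ at $j$, the mean distance of $Q_j$ from the bisector of $e$ is at most $\|y_e\|$. Hence $|Q_j|\lesssim1+m\|y_e\|\le2\|y_e\|/\delta$. Since $|P_j|\le|Q_j|+t$, the second bound on $\Delta$ gives (5).

Suppose that an unbalanced vertex $j$ has only one neighbor. The component of $z^j-b_jy^j$ normal to their bisector then has size at least $\delta/2-t\eta>\eta$. This proves (G1).

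Next, $\sum b_j=0$ and $\sum z^j=0$, so $\|\sum b_jy^j\|\le k\eta<\delta$. This proves (G2). Property (G3) follows from the assumption on sums. □

*Linear Conditions.* We use the following consequence of (4) and the product formula for $g_e$. If $\|\tilde y^j-y^j\|\lesssim\eta$ at both ends of $e$, then
$$\|\tilde y_e-y_e\|\lesssim\eta\|y_e\|\quad\Longrightarrow\quad|g_e(\tilde y)|\lesssim\eta\|y_e\|. \tag{6}$$
Put $\gamma=t-v+1$. In a rooted tree, $e_j$ denotes the edge between $j$ and its parent.

**Lemma 6.3.** *Let $G$ be admissible. If a vertex $o$ has degree $d$ and $d'$ neighbors, then $\Pr E(G)\le L^{O(nv+t)}\eta^{\gamma-d+d'}$. If all vertices are balanced, then $\Pr E(G)\le L^{O(t)}\eta^{t-2v}$.*

*Proof.* We discretize the centers of a vertex set $U$. Choose their Euclidean minimum spanning tree and the dyadic length of each tree edge. Approximate each tree difference with relative error $\eta$, and one base center with error $\eta$. This gives at most $(L^{O(1)}/\eta)^{n|U|}$ possible tuples $\tilde y$.

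No edge on the tree path between two centers is longer than their distance. Hence (6) applies to every edge $e$ of $G$ inside $U$, and $a^e$ is within $L^{O(1)}\eta$ of the bisector defined by $\tilde y$.

For the first bound, let $U$ consist of all vertices except $o$, and fix $\tilde y$. Take a spanning tree of $G$ rooted at $o$ that joins $o$ to all its neighbors. Expose the points on non-tree edges first. Of these, $\gamma-d+d'$ must lie in fixed slabs of width $\lesssim\eta$.

Then expose the tree edges, children before parents. The condition $\|z^j-b_j\tilde y^j\|\lesssim\eta$ confines $a^{e_j}$ to a known ball of radius $\lesssim\eta$. Multiplying the probabilities and summing over $\tilde y$ proves the first bound.

For the second bound, let $U$ contain all vertices. The conditions on $z^j$ no longer involve $\tilde y$. Once the differences are fixed, the bisectors depend on the base center only through its projection onto their span. So $(L^{O(1)}/\eta)^{(n+1)(v-1)}$ tuples suffice. Each contributes at most $(L^{O(1)}\eta)^{\gamma+n(v-1)}$, and $nv\le2t$ by (G3). □

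**Lemma 6.4.** *If $n<6000$ and $G$ is admissible, then $\Pr E(G)\le L^{O(t)}\eta^{\lceil t/3\rceil}$.*

*Proof.* Let $o$ have minimum degree $d$, so that $t\ge vd/2$. If all vertices are balanced, then $d>6$ and $t-2v\ge t/3$, so Lemma 6.3 applies. Otherwise $v\ge3$, and
$$\gamma-d+d'-t/3\ \ge\ (v-3)(d-3)/3+d'-2 .$$
This is nonnegative if $o$ is unbalanced and $d\ge3$. It is also nonnegative if $o$ is balanced, since then $v\ge4$ and $d\ge7$.

In the remaining case $d=d'=2$, and Lemma 6.3 gives the exponent $\gamma$. Since $\max\{\gamma,t-2\gamma\}\ge t/3$, it suffices to obtain the exponent $t-2\gamma$ as well.

Take a depth-first search tree. Each leaf has a non-tree edge and no edge joins two leaves, so there are at most $\gamma$ leaves. Expose the non-tree edges and then the tree edges, children before parents. Consider a non-root vertex $j$.

If $j$ is balanced, $a^{e_j}$ must lie in a known ball of radius $\eta$. This has probability $\lesssim\eta^2$.

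If $j$ is unbalanced and has an unbalanced child $i$, then
$$\big|\,\|a^{e_i}-\hat y^j\|-\|a^{e_i}-\hat y^i\|\,\big|\le3\eta .$$
So $a^{e_j}$ must lie within $3t\eta$ of a known sphere. This has probability $\lesssim\eta$.

Every other non-root vertex is a leaf or has a balanced child, whose second factor $\eta$ we assign to it. The total exponent is at least $v-1-\gamma=t-2\gamma$. □

*Quadratic Conditions.* Suppose that each unbalanced center is $\hat y^j$ plus a constant, and each balanced center is constant. For $\mu\in\mathbb R^t$, the function $\sum_e\mu_eg_e$ is then a sum over the $n$ coordinates of quadratic polynomials in the data. Expansion shows that each has the matrix $M(\mu)=\sum_{b_j\ne0}M_j$, where
$$(M_j)_{ee'}=\frac{\chi_{je}\chi_{je'}}{b_j}\,(\lambda_j-\mu_e-\mu_{e'}),\qquad\lambda_j=\frac1{b_j}\sum_e\chi_{je}\mu_e . \tag{7}$$
Each $M_j$ has rank at most two. If $e,e'$ meet at an unbalanced vertex $j$ and lead to different neighbors, then $M_{ee'}=(M_j)_{ee'}$. We call this a *cross entry* at $j$.

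**Lemma 6.5.** *If $G$ is admissible and $t\le n/4$, then $\Pr E(G)\le L^{O(t)}\eta^t$.*

*Proof.* By (G3), all vertices are unbalanced. On $E(G)$ we have $|g_e(\hat y)|\lesssim\eta$. Moreover,
$$\Phi:=\sum_eg_e(\hat y)=\sum_eg_e(y)-\sum_jb_j\|y^j-\hat y^j\|^2,$$
so $|\Phi|\lesssim\eta^2$.

We claim that the kernel of $\mu\mapsto M(\mu)$ has dimension at most one. Fix a vertex $i$. Split its edges into those leading to one chosen neighbor and the rest, with signed counts $b'$ and $b''$. If the cross entries at $i$ vanish, $\mu$ takes constant values $\mu',\mu''$ on the two parts, and $b''\mu'+b'\mu''=0$. Since $b'+b''\ne0$, the kernel restricts to a space of dimension at most one on these edges.

Suppose that $\mu$ is in the kernel and vanishes on the edges at $i$, and let $e$ join $i$ to $j$. Row $e$ of (7) gives $\mu_{e'}=\lambda_j$ for every $e'$ at $j$, including $e'=e$. So $\mu$ vanishes on the edges at $j$. Connectedness proves the claim.

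The all-ones vector is not in the kernel, since its cross entries are $\pm1/b_j$. We can therefore choose $t-2$ of the forms $g_e(\hat y)$ that are linearly independent together with $\Phi$.

On the span of these $t-1$ forms, choose $t-1$ independent matrix entries $\zeta_r$. After multiplication by a positive integer at most $t^4$, each is an integer linear function of the coefficients. The Jacobian of the change to the variables $\zeta_r$ is thus at least $t^{-4t}$ in absolute value.

By (1) and $n/4\ge t$, the characteristic function has modulus at most $\prod_r(1+4\sigma^4\zeta_r^2)^{-1}$. Its integral is $L^{O(t)}$, and (2) gives the bound $L^{O(t)}\eta^{t-2}\eta^2$. □

**Lemma 6.6.** *Let $G$ be admissible with $v_0$ balanced vertices, and let $T$ be a spanning tree. There is a function $\Psi$ of $\mu_T=(\mu_e)_{e\in T}$ alone such that*
$$\det\big(I+4\sigma^4M(\mu)^2\big)^{-100}\le\Psi(\mu_T),\qquad\int_{\|\mu_T\|_\infty\le1/\eta}\Psi\le L^{O(t)}\eta^{-v_0-4}.$$

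*Proof.* Call a vertex *plain* if it is unbalanced and has exactly two neighbors. Root $T$ anywhere. For an unbalanced vertex $j$ with parent $i$, define a linear form $\psi_j$ in the following cases.

- (a) If $i$ is not plain, put $\psi_j=\mu_{e_j}$.
- (b) If $i$ is plain and has a parent that is not plain, put $\psi_j=\mu_{e_j}$.
- (c) If $i$ and its parent $h$ are plain and $h$ is not the root, put $\psi_j=b_h(\mu_{e_j}-\mu_{e_i})+b_i(\mu_{e_h}-\mu_{e_i})$.

At most $v_0+4$ non-root vertices receive no form.

Fix $\mu$ and $\tau>0$, and let $\nu$ be the number of singular values of $M(\mu)$ that are at least $\tau$. We show that
$$|\psi_j|\lesssim\tau\quad\text{for all but at most }100\nu\text{ of the forms.} \tag{8}$$

Call an unbalanced vertex *large* if it has a cross entry of modulus at least $\tau$, and *small* otherwise. Select one such entry at each large vertex. Color all vertices independently and uniformly with $0,1,2$.

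With probability $2/27$, a given large vertex has color $0$ and its two selected neighbors have colors $1$ and $2$ in some order. For these vertices, take the edges toward color $1$ as rows and those toward color $2$ as columns. The resulting submatrix is diagonal, with entries of modulus at least $\tau$, so its order is at most $\nu$. Hence there are at most $27\nu/2$ large vertices.

Let $M'$ be the sum of $M_j$ over the small vertices. Then $M-M'$ has rank at most $27\nu$, so $M'$ has at most $28\nu$ singular values that are at least $\tau$. Call a tree edge *large* if $|M'_{ee}|\ge t\tau$. Distinct tree edges are not parallel, so $|M'_{ee'}|<\tau$ for them. Gershgorin's theorem, applied to the principal submatrix on the large edges, shows that there are at most $28\nu$ of them.

Suppose that $j$ is small and that $|\lambda_j-2\mu_e|\lesssim\tau$ for one edge $e$ at $j$. The cross entries give the same estimate for the edges not parallel to $e$, and then for all edges at $j$. The definition of $\lambda_j$ now gives $|\lambda_j-\lambda_j/2|\lesssim\tau$. Thus $\lambda_j$ and all $\mu_e$ at $j$ are $\lesssim\tau$ in modulus.

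This hypothesis holds at every small vertex with at least three neighbors, by combining three cross entries. Consequently, every vertex that is not plain contributes only entries $\lesssim\tau$ to $M'$. By (7), the hypothesis then also holds at a small plain vertex joined to a non-plain vertex by a tree edge that is not large.

So $|\psi_j|\lesssim\tau$ in case (a) unless $j$ or $e_j$ is large, and in case (b) unless $i$ or $e_i$ is large. In case (c), suppose that none of $i,h,e_i$ is large. Substitute the cross entries at $i$ and $h$ into
$$M'_{e_ie_i}=\frac{\lambda_i-2\mu_{e_i}}{b_i}+\frac{\lambda_h-2\mu_{e_i}}{b_h}.$$
This gives $|\psi_j-b_ib_hM'_{e_ie_i}|\lesssim\tau$, and hence $|\psi_j|\lesssim\tau$.

A non-root plain vertex has at most one child. Each large vertex therefore causes at most three exceptions, and each large edge at most two. Since $3\cdot27/2+2\cdot28<100$, (8) follows.

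Let $s_i$ be the singular values of $M(\mu)$. Integrating (8) against $d\tau/\tau$ over $\tau\ge\sigma^{-2}$ gives
$$\sum_j\ln^+\big(|\psi_j|/L^{O(1)}\big)\le100\sum_i\ln^+(\sigma^2s_i).$$
We may therefore take $\Psi=L^{O(t)}\prod_j(1+\psi_j^2)^{-1}$.

The form $\psi_j$ is a nonzero integer multiple of $\mu_{e_j}$ plus terms from edges nearer the root. Integrate with children before parents. A vertex with a form contributes at most $\pi$, and every other non-root vertex contributes $2/\eta$. □

**Lemma 6.7.** *If $n\ge6000$ and $G$ is admissible, then $\Pr E^*(G)\le L^{O(t)}\eta^{t(1-2820/n)}$.*

*Proof.* By Lemmas 6.3 and 6.5, we may assume that $t>n/4$ and that some vertex is unbalanced. Note that $v_0\le2t/n$.

*Step 1: scales and coordinates.* At the cost of a factor $L^{O(t)}$, fix powers of two $\delta_e$ with $\delta_e/2<\|y_e\|\le\delta_e$. Let $T$ be a minimum spanning tree for these weights. By (4) and (5),
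$$\|z^j-b_jy^j\|\le\eta_j:=\eta\min\{1,\min_{e\ni j}\delta_e^{1/2}\},\qquad\text{and}\qquad\eta_j\ge\eta^{3/2}.$$

For given centers and a random orthonormal basis, with probability at least $1/2$ the first coordinate of every $y_e$ has modulus at least $\|y_e\|/(4t\sqrt n)$. By Fubini's theorem we may fix a basis and add this requirement to the event, losing a factor of two. We call the first $n-400$ coordinates the *first block* and the others the *second block*.

*Step 2: approximate centers.* For each balanced $j$, let $\hat y^j$ be an auxiliary independent $N(0,R^2I)$ vector. Given data in the event and corresponding centers, we have $\|\hat y^j-y^j\|\le\eta_j$ for all $j$ with conditional probability at least
$$\pi_0=\prod_{b_j=0}\big(\eta_j/L^{O(1)}\big)^n .$$

Call $e\in T$ *thin* if $\delta_e\le\kappa:=(\sigma/(10t^2))^4$. For thin $e$, let $\Omega_e$ be an $\eta\delta_e$-net of the ball of radius $2\eta\delta_e^{1/2}$, with $|\Omega_e|\le(5\delta_e^{-1/2})^n$. For other tree edges let $\Omega_e=\{0\}$. For $\omega\in\Omega=\prod_{e\in T}\Omega_e$, define $\tilde y$ by $\tilde y=\hat y$ at a fixed root and $\tilde y_e=\hat y_e+\omega_e$ on $T$.

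When all $\|\hat y^j-y^j\|\le\eta_j$, some $\omega$ gives $\|\tilde y_e-y_e\|\le2\eta\delta_e/\kappa$ on $T$, and $\|\tilde y^j-y^j\|\lesssim\eta$ for all $j$. Since $T$ is a minimum spanning tree, $\|\tilde y_e-y_e\|\lesssim\eta\delta_e$ for all edges. Let $u_e$ be the first coordinate of $\tilde y_e$. By (6), the following event occurs:
$$H_\omega:\qquad|u_e|\ge\frac{\delta_e}{16t\sqrt n},\qquad|g_e(\tilde y)|\le L^{O(1)}\eta\delta_e\qquad\text{for all }e.$$

In terms of tree differences, the relation $\sum b_j\hat y^j=0$ reads $\sum_{e\in T}\beta_e\hat y_e=0$. Here $\beta_e$ is the sum of $b_j$ over the side of $T$ containing the head of $e$. Every unbalanced vertex meets an edge with $\beta_e\ne0$. By (G2), there are at least two such edges. Let $e^*$ be one with the largest $\delta_e$.

The event $B$ below also occurs. It requires, in the first block only, that
$$\|z^j\|\le\eta_j\ \text{ for balanced }j,\qquad\|\hat y_e\|\le2\delta_e\ \text{ for thin }e\ne e^* .$$
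Thus the probability to be estimated is at most $2\pi_0^{-1}\sum_\omega\Pr(B\cap H_\omega)$.

*Step 3: the probability of $B$.* The linear forms defining $B$ are independent. Indeed, the only relation among the $z^j$ is $\sum z^j=0$. Once the balanced sums vanish, the only relation among the tree differences is $\sum\beta_e\hat y_e=0$, and it involves $e^*$.

Multiplying each difference by a positive integer at most $t^2$ makes all coefficients integral. The Gram determinant is then at least one. Bounding the Gaussian density in each coordinate gives
$$\Pr B\le\prod_{b_j=0}(\eta_j/\sigma)^{n-400}\prod_{e\ne e^*\text{ thin}}(2t^2\delta_e/\sigma)^{n-400}.$$

We collect the factors in $\pi_0^{-1}|\Omega|\Pr B$.

- A balanced vertex contributes at most $L^{O(n)}\eta^{-600}$.
- A thin edge $e\ne e^*$ contributes at most $(10t^2/\sigma)^n\delta_e^{n/2-400}\le1$.
- If $e^*$ is thin, there is another thin edge $e$ with $\delta_e\le\delta_{e^*}$. The two together contribute at most $L^{O(n)}\delta_{e^*}^{-400}\le L^{O(n)}\eta^{-400}$.

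Since $n(v_0+1)\le6t$, we obtain
$$\pi_0^{-1}|\Omega|\Pr B\le L^{O(t)}\eta^{-600v_0-400}. \tag{9}$$

*Step 4: the probability of $H_\omega$.* Condition on the auxiliary vectors and on the first block of all $z^j$. This determines $B$ and all $u_e$, and the coordinates remain independent. We may assume the lower bounds on $|u_e|$.

The first coordinates of the $a^e$ are now Gaussian on a translate of the cycle space $\ker\chi$. Let $\Pi$ be the orthogonal projection onto that space. Their contribution to $g_e(\tilde y)$ is affine, with coefficient $-2u_e$. Apply (1) to each coordinate of the second block, and bound the remaining factors by one. Lemma 6.6 shows that the conditional characteristic function of $(g_e(\tilde y))_e$ has modulus at most
$$\exp\big(-2\sigma^2\|\Pi(u_e\mu_e)_e\|^2\big)\,\Psi(\mu_T).$$

Testing against the fundamental cycles of $T$ gives
$$\|\Pi(u_e\mu_e)_e\|^2\ge t^{-2}\sum_{e\notin T}\big(u_e\mu_e+\varphi_e(\mu_T)\big)^2,$$
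with linear functions $\varphi_e$. The integral over the non-tree variables is therefore at most $L^{O(t)}\Psi(\mu_T)\prod_{e\notin T}\delta_e^{-1}$.

Apply (2) with tolerances $L^{O(1)}\eta\delta_e$ outside $T$ and $L^{O(1)}\eta$ on $T$. The factors $\delta_e$ cancel. By Lemma 6.6, the conditional probability of $H_\omega$ is at most $L^{O(t)}\eta^{t-v_0-4}$.

Together with (9), the exponent of $\eta$ is $t-601v_0-404\ge t(1-2820/n)$. □

**Theorem 6.8.** *Under Assumption 1, for every $p\in[m^{-9kn},1]$, with probability at least $1-p$,*
$$\Delta(A)\ge p\,m^{1-\alpha_n}L^{-O(1)}\qquad\text{and}\qquad f_0\lesssim1 .$$

*Proof.* Let $C_3$ be a large constant. If $n<6000$, take
$$\eta=p^{1/2}m^{-3}L^{-C_3},\qquad\Delta=\eta^2/(9m).$$
Otherwise put $\beta=n/(n-2820)<1.9$ and take
$$\eta=\big(p^{1/4}m^{-1}L^{-C_3}\big)^\beta,\qquad\Delta=\eta^2\delta L^{-C_2}.$$
In both cases $\eta\le\delta L^{-C_2}$, $\Delta\le\eta^2/(9m)$, and $\Delta\ge p\,m^{1-\alpha_n}L^{-O(1)}$.

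The assumption on sums in Lemma 6.2 fails with probability at most $(L^{O(1)}m^\ell\eta)^n\le p/4$.

There are at most $(mk^2)^t$ graphs with $t$ edges. By Lemmas 6.4 and 6.7, the probability that some admissible graph has $E(G)$ in the first case, or $E^*(G)$ in the second, is at most
$$3\sum_{u\ge2}\big(L^{O(1)}m^3\eta\big)^u\qquad\text{or}\qquad\sum_{t\ge4}\big(L^{O(1)}m\eta^{1/\beta}\big)^t,$$
respectively. Each is at most $p/4$ for large $C_3$.

Outside these events and the exceptional event of Lemma 6.1, there is no $\Delta$-switch. Also $\frac14\|a^i-a^l\|^2\ge\delta^2\ge\Delta$ and $f_0\le R^2$. □

## 7. Global Convergence

We begin with a statement for unperturbed data. Qualitative results of this kind are known [3]. We need the explicit count.

**Lemma 7.1.** *Let the data points be distinct. A run of Algorithm 5.1 that uses $N$ different assignments has at most*
$$N\Big(1+\theta^{-1}\ln^+\big(2\sqrt{f(x_1)}/\varepsilon\big)\Big) \tag{10}$$
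*serious steps if $\varepsilon>0$. If $\varepsilon=0$, it stops at or converges to a Clarke stationary point.*

*Proof.* Put $r_s=mf(x_s)-\min q_{P^s}$. By (3),
$$mf(x_{s+1})\le\min q_{P^s}+(1-\theta)^2r_s. \tag{11}$$
The values $f(x_s)$ do not increase. At the $l$-th use of a given assignment we therefore have $r_s\le(1-\theta)^{2(l-1)}mf(x_1)$. Since $\|\xi_s\|^2\le4r_s/m$, this proves (10).

Step 3 has length at most $\sqrt{r_s}$, and these lengths are summable. Step 1 makes only finitely many moves in total. Hence the sequence converges. Its limit is Clarke stationary because $\xi_s\to0$ and $\partial f$ has a closed graph. □

**Lemma 7.2.** *If $\Delta(A)>0$, then $P^{s+1}\ne P^s$ for at most $2mf(x_1)/(\theta\Delta(A))$ indices $s$.*

*Proof.* Extend a finite run by one further iteration if necessary. Fix $\Delta<\Delta(A)$. At most $mf(x_1)/(\theta\Delta)$ iterations lower $mf$ by more than $\theta\Delta$.

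Suppose that neither iteration $s$ nor iteration $s+1$ does so. Then Step 1 makes no move between $x_s$ and $x_{s+1}$, and (11) gives $r_s,r_{s+1}\le\Delta$. Put $y=x_{s+1}$, $P=P^s$ and $Q=P^{s+1}$. We have
$$q_P(y)\le q_P(x_s)\le q_Q(y)+\Delta,\qquad\min q_P\ge q_P(x_s)-\Delta\ge q_Q(y)-\Delta,$$
and $\min q_Q\ge q_Q(y)-\Delta$. There is no $\Delta$-switch, so $P=Q$. Let $\Delta\uparrow\Delta(A)$. □

We can now state the main result.

**Theorem 7.3.** *Let Assumption 1 hold, let $2\le k\le m$, and fix $\theta\in(0,1]$.*

1. *Almost surely, every run of Algorithm 5.1 with $\varepsilon=0$ stops at or converges to a strict local minimizer $x^*$ with $k$ nonempty clusters. In particular, $x^*$ is inf-stationary. In an infinite run the assignment is eventually constant, and eventually $\|x_{s+1}-x^*\|\le(1-\theta)\|x_s-x^*\|$.*
2. *Let $N(A)$ be the largest number of different assignments used by a run with $f(x_1)\le2f_0$. Then*
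$$\mathbb E\,N(A)\le\theta^{-1}m^{\alpha_n}L^{O(1)} .$$
*For $\varepsilon>0$, every such run has at most the number of serious steps given by (10) with $N=N(A)$.*

*In particular, DCD-Bundle visits at most $m^{\alpha_n+1}L^{O(1)}$ partitions in expectation from these starting points.*

*Proof.* A finite run ends at a point covered by Theorem 4.1. In an infinite run, some assignment $P$ occurs infinitely often. By Lemma 7.1 and its proof, $P$ is active at the limit $x^*$ and $\nabla q_P(x^*)=0$. By Theorem 4.1, $x^*$ is a strict local minimizer and $P^s=P$ for large $s$. Step 3 then gives the contraction.

An assignment is determined by the signs of $m\binom k2$ quadratic polynomials in $nk$ variables. Hence $N(A)\le(22mk^2)^{nk}\le m^{9kn}$.

By Lemma 7.2 and Theorem 6.8, there is $\Gamma=\theta^{-1}m^{\alpha_n}L^{O(1)}\ge1$ such that $\Pr(N(A)>\Gamma/p)\le p$ for all $p\in[m^{-9kn},1]$. Integrating the tail gives $\mathbb EN(A)\le\Gamma(1+9kn\ln m)$. □

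**Remark 7.1.** The incremental algorithm of [1] adds one center to a previous solution, so its starting values are at most $f_0$. Theorem 7.3 is uniform over starting points and therefore covers them, although they depend on the data. For other starting points, (11) shows that $f\le2f_0$ after at most $\lceil\theta^{-1}\ln^+(f(x_1)/f_0)\rceil$ steps.

**Corollary 7.4.** *Under Assumption 1, the expected maximum number of iterations of the $k$-means algorithm, over all starting points, is at most $m^{\alpha_n}L^{O(1)}$. Empty clusters may be treated as in Step 1 or deleted as in [10].*

*Proof.* After one iteration $f\le f_0$. With $\theta=1$, the algorithm stops as soon as an assignment recurs, so Theorem 7.3 applies. If empty clusters are deleted, split the run into at most $k$ parts with a constant number of centers, and add the bounds. □

The polynomial bound does not rely on our particular metric.

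**Theorem 7.5.** *Let Assumption 1 hold and let $p\in[m^{-9kn},1]$. With probability at least $1-p$, the following holds for every $c>0$ and every sequence of regular points satisfying*
$$f(x_{s+1})\le f(x_s)-c\max\{\|\xi_s\|^2,\|x_{s+1}-x_s\|^2\}.$$
*The assignment changes at most $m^{\alpha_n+1}L^{O(1)}f(x_1)/(cp)$ times.*

*Proof.* Suppose that iterations $s$ and $s+1$ each lower $f$ by at most $c\tau^2$. Use $y,P,Q$ as in Lemma 7.2. By (3), both $q_P(x_s)-\min q_P$ and $q_Q(y)-\min q_Q$ are at most $m^2\tau^2/4$. Expanding the quadratics gives
$$q_P(y)\le q_P(x_s)+2m\tau^2\le q_Q(x_s)+2m\tau^2\le q_Q(y)+4m\tau^2 .$$
If $P\ne Q$, this is a $2m^2\tau^2$-switch. Letting $2m^2\tau^2\uparrow\Delta(A)$, we find at most $4m^2f(x_1)/(c\Delta(A))$ changes. Apply Theorem 6.8. □

## 8. Conclusions

For perturbed clustering data in dimension at least two, we have strengthened the subsequential Clarke stationarity of DCD-Bundle to linear convergence to a strict local minimizer. From the starting points of the incremental algorithm, the expected number of partitions visited is polynomial.

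The same estimate lowers the degree in $m$ of the smoothed bound for the $k$-means algorithm from 34 to at most 8, and to 4 when $n\ge\ln m$. We do not know whether degree 4 holds in small dimensions or whether it is optimal.
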